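\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage[british]{babel}

\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\begin{document}

\title{The Cost of Hiding Failure in Private Randomness Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In \emph{private randomness agreement} (PRA), two participants establish a key using a public, authenticated channel and $n$ further channels, of which $t$ are actively corrupted. The protocols fail with a small probability, and the adversary may know when they do. We ask what it costs to hide this perfectly. For $n\leq 2t$, we show that it is impossible unless the keys agree no more often than by chance. For $n>2t$, it can be done in a single round. With interaction, long keys, and messages of prescribed lengths, hiding \emph{whether} the keys differ is then free: the optimal rate remains $n-t$ key bits per bit sent on each channel. Hiding the pair of keys altogether has an optimal rate between $\max\{n-2t,(n-t)/2\}$ and $n-3t/2$. For $n=2t+1$, this is $t/2+\mathcal{O}(1)$, whereas protocols that never fail have optimal rate $1$.
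\end{abstract}

\section{Introduction}
Distant users of a quantum key distribution (QKD) network depend on intermediate nodes to pass on their key material. To limit the trust placed in these nodes, they can spread the material over $n$ disjoint paths and check it for manipulation~\cite{Salvail,Robertson}. Christensen and Popovski~\cite{CP} modelled this as \emph{private randomness agreement} (PRA). Here, Alice and Bob must agree on a secret key although an adversary controls $t$ of the paths, and they are helped by a public, authenticated channel.

This tolerates any $t<n$, whereas \emph{private message transmission} (PMT) without a public channel needs $n>2t$~\cite{DDWY}. In return, the two keys may differ with a small probability $\delta$. The same channels have been studied under the name of message transmission by public discussion. For $n\leq 2t$, it is known that $\delta=0$ is impossible~\cite{FW} and that three rounds are necessary and sufficient~\cite{Shi}. The optimal rate is $n-t$ secret bits per bit sent on each path~\cite{WS}; see also~\cite{GGO}.

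These works bound how often a protocol fails, but not who knows about it. In the protocols of~\cite{CP}, the adversary knows exactly when the keys differ and by how much, while Alice and Bob suspect nothing. The privacy definition in~\cite{CP} allows this. Its authors also formulate a stronger notion, in which the adversary learns nothing about the pair of keys, but they set it aside as seemingly much harder to achieve. We are not aware of any later work on it.

In this work, we ask what it costs to hide failure, and we find that it matters exactly what is hidden. We call a protocol \emph{concealing} if the view of the adversary is independent of whether the keys agree, and \emph{strongly private} if the view is independent of the pair of keys. For $n\leq 2t$, neither is compatible with any non-trivial reliability. For $n>2t$, both can be achieved in one round. When interaction is allowed and message lengths are fixed in advance, concealing protocols approach the full rate $n-t$ for long keys. Strongly private protocols cannot exceed $n-3t/2$, but they can approach $(n-t)/2$. For $n=2t+1$, the last two numbers differ by only $1/2$.

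Since failure is rare, the question is one of perfect rather than statistical security. Our strongly private protocols imitate, with no error at all, a trusted dealer who hands out keys and occasionally adds noise to one of them. The adversary can neither observe nor influence this noise. If the dealer is noiseless, perfect security is expensive: perfect PMT in one round needs $n>3t$~\cite{DDWY}, and for $n=2t+1$ it needs a total of $n$ transmitted bits per secret bit~\cite{SNR}. Our results show that an arbitrarily small noise probability makes one round sufficient for $n=2t+1$. With interaction, it lowers the total from $n$ to less than $4$, and this constant is optimal as $t$ grows.

\section{Problem definition}\label{sec:def}
We use the model of~\cite{CP}. Alice and Bob share $n$ classical \emph{main channels} and a public, authenticated channel. A computationally unbounded adversary controls a set $S$ of at most $t$ main channels, where $1\leq t<n$. It reads what is sent on these and then decides what is delivered. It also reads the public channel, but cannot change it. An execution in which nothing is changed is called \emph{undisturbed}.

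A protocol has finitely many rounds. In each of them, one participant sends a bit string of prescribed length on each channel.\footnote{Our attacks never block a message, and our protocols read a blocked or malformed message as zero.} The participants have independent randomness and may sample from any finite distribution. In the end, they output keys $K_A$ and $K_B$ in a finite additive group $\mathcal{K}$ with $|\mathcal{K}|\geq 2$.

As in~\cite{CP}, security must hold for each value of the adversary's randomness, so we take adversaries to be deterministic. The \emph{view} $V$ consists of the public messages and of everything sent and delivered on $S$. A view is \emph{possible} if it has positive probability.

\begin{defi}\label{defi:security}
  A PRA-protocol is \emph{private} if, for every adversary, $K_A$ is uniform and independent of $V$. It is \emph{$\delta$-reliable} if, for every adversary, $\Pr[K_A\neq K_B]\leq\delta$. A private protocol is called
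  \begin{itemize}
    \item \emph{concealing} if, for every adversary, the event $K_A=K_B$ is independent of $V$;
    \item \emph{strongly private} if, for every adversary, the pair $(K_A,K_B)$ is independent of $V$.
  \end{itemize}
\end{defi}
The last condition is the stronger notion from~\cite[Sec.\,II]{CP}. A private and $0$-reliable protocol is strongly private, and a strongly private protocol is concealing. In all protocols that we construct, $K_A$ is independent of $(V,K_B-K_A)$, so they also satisfy~\cite[Def.\,1]{CP}.

\begin{ex}
  In Protocol~2 of~\cite{CP}, Alice sends a random $x_i$ and an authentication tag on channel $i$, and Bob receives $\tilde{x}_i$. Later, Bob announces the set $\mathcal{G}$ of channels with valid tags, and the keys are the sums over $\mathcal{G}$. The adversary can then compute $K_B-K_A=\sum_{i\in\mathcal{G}\cap S}(\tilde{x}_i-x_i)$. Thus, the probability of failure given its view is either $0$ or $1$.

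  One might try to cover this up by letting Bob output a random key with some small probability. After a successful forgery, however, the adversary is still almost sure that the keys differ. Hence, noise alone does not make the protocol concealing.
\end{ex}

To measure cost, we let the \emph{load} $B$ be the largest number of bits sent on any one main channel, counting both directions. The public channel is free. The \emph{key rate} is $(\log|\mathcal{K}|)/B$, where logarithms and entropies are binary.
\begin{defi}
  Fix $n$ and $t$. The \emph{capacity} of a class of protocols is the supremum of all $R$ such that, for every $\delta>0$, the class contains a $\delta$-reliable protocol of key rate at least $R$. It is zero if there is no such $R$. We write $C_{\mathsf{c}}$, $C_{\mathsf{s}}$, and $C_0$ for the capacities of concealing, strongly private, and private $0$-reliable protocols, respectively.
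\end{defi}

Both of our negative results use the usual factorization of two-party protocols. Given a transcript $\mu$ of all channels, let $a(\mu,k)$ be the probability that Alice sends her messages in $\mu$ and outputs $k$ when she is fed Bob's messages in $\mu$. Define $b(\mu,k)$ in the same way for Bob. Write $\mu=(x,w,\tau)$, where $x$ is the part on $S$, $w$ is the part on the other main channels, and $\tau$ is the public part. A view is then a triple $v=(x,x',\tau)$, where $x$ is seen by Alice and $x'$ by Bob. We set
\begin{equation}\label{eq:W}
  W_S(v;k,k')=\sum_w a(x,w,\tau,k)\,b(x',w,\tau,k')
\end{equation}
and $M_S(v)=\sum_{k,k'}W_S(v;k,k')$. If the deliveries in $v$ are those that a given adversary would make, we call $v$ \emph{consistent} with that adversary. In this case, \eqref{eq:W} equals $\Pr[V=v,K_A=k,K_B=k']$.

Call an adversary \emph{fixed} if it delivers predetermined strings regardless of what it sees. There are at most $2^{tB}$ fixed adversaries on $S$, and every triple is consistent with exactly one of them. Therefore, every $v$ with $M_S(v)>0$ is a possible view of some adversary, and
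\begin{equation}\label{eq:mass}
  \sum_v M_S(v)\leq 2^{tB}.
\end{equation}

\section{Bounding the number of corruptions}
We first show that failure cannot be hidden without an honest majority. Franklin and Wright~\cite{FW} proved that it cannot be avoided in this case, but that leaves open whether the adversary can recognize it. Our proof places two copies of each participant in a ring, as in the scenario arguments of~\cite{FLM}, and conditions on both pairs having the same public transcript.

\begin{prop}\label{prop:impossible}
  Let $n\leq 2t$, and assume that $\Pr[K_A=k\mid V=v]\leq\gamma$ for every adversary, every possible view $v$, and every $k$. Then some adversary has a possible view $v$ with
  \begin{equation*}
    \Pr[K_A=K_B\mid V=v]\leq\gamma.
  \end{equation*}
  In particular, every concealing and $\delta$-reliable protocol has $\delta\geq 1-1/|\mathcal{K}|$, regardless of its load and number of rounds.
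\end{prop}
\begin{IEEEproof}
  Partition the main channels into sets $S_1$ and $S_2$ of size at most $t$, and denote transcripts on them by $x$ and $y$, respectively. Fix a public transcript $\tau$ that can occur in an undisturbed execution, and omit it from the notation. Consider the distribution on tuples $(x,x',y,y',k_1,k_2,k_3,k_4)$ that is proportional to
  \begin{equation}\label{eq:ring}
    a(x,y,k_1)\,b(x',y,k_2)\,a(x',y',k_3)\,b(x,y',k_4).
  \end{equation}
  This is well-defined since, by the choice of $\tau$, some term with $x=x'$ and $y=y'$ is positive.

  Summing~\eqref{eq:ring} over $y$ and $y'$ gives
  \begin{equation*}
    W_{S_1}(x,x';k_1,k_2)\,W_{S_1}(x',x;k_3,k_4).
  \end{equation*}
  Thus, given $(x,x')$, the key $k_3$ is independent of $k_2$ and is distributed as $K_A$ given the possible view $(x',x)$. It follows that $k_2=k_3$ with probability at most $\gamma$.

  Summing instead over $x$ and $x'$ gives
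  \begin{equation*}
    W_{S_2}(y,y';k_1,k_4)\,W_{S_2}(y',y;k_3,k_2).
  \end{equation*}
  Thus, given $(y,y')$, the pair $(k_3,k_2)$ is distributed as $(K_A,K_B)$ given the possible view $(y',y)$ of an adversary on $S_2$. The probability that $k_2=k_3$ is therefore an average of the agreement probabilities in such views, and one of these must be at most $\gamma$.

  For a concealing protocol, we can take $\gamma=1/|\mathcal{K}|$. The adversary just found has the same agreement probability in all of its views, which proves the last claim.
\end{IEEEproof}

The threshold is exact, as shown by the one-round protocol in Figure~\ref{prot:one}. Alice's part is the authenticated secret sharing of Rabin and Ben-Or~\cite{RB}. The difference lies in the decoding. Bob gives a small \emph{negative} weight to the outcomes that he would have obtained had a failed check succeeded. On average, this cancels the successful forgeries exactly, and the noise makes room for the negative weights. Signed weights are used in a similar way in probabilistic error cancellation for quantum circuits~\cite{TBG}.

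\begin{figure*}
  \small
  \rule{\linewidth}{1.5pt}
  \begin{center}
    \textbf{Protocol~\ref{prot:one}}
  \end{center}
  \begin{enumerate}
    \item Alice outputs a uniform $k_A\in\mathbb{F}_q$ and creates Shamir shares $s_1,\ldots,s_n$ of it, using a random polynomial of degree at most $t$. For all $i,j\in\{1,\ldots,n\}$, she samples uniform $\alpha_{ij},\beta_{ij}\in\mathbb{L}$ and sets $g_{ij}=\alpha_{ij}s_i+\beta_{ij}$. She sends $s_i$ and $g_{ij}$ on channel $i$, and $(\alpha_{ij},\beta_{ij})$ on channel $j$.
    \item Bob receives possibly altered values, marked by a tilde. He sets $\theta_{ij}=1$ if $\tilde{g}_{ij}=\tilde{\alpha}_{ij}\tilde{s}_i+\tilde{\beta}_{ij}$, and $\theta_{ij}=-\varepsilon/(1-\varepsilon)$ otherwise.
    \item For each $P\subseteq\{1,\ldots,n\}^2$, say that $P$ accepts $i$ if $(i,j)\in P$ for more than $t$ values of $j$. Let $\operatorname{dec}(P)$ be the secret interpolated from the first $t+1$ accepted shares $\tilde{s}_i$, or zero if there are fewer. Bob outputs $k'\in\mathbb{F}_q$ with probability
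    \begin{equation}\label{eq:oneRound}
      \frac{\delta}{q}+(1-\delta)\sum_{P\colon\operatorname{dec}(P)=k'}\omega(P),
      \qquad\text{where}\qquad
      \omega(P)=\prod_{(i,j)\in P}\theta_{ij}\prod_{(i,j)\notin P}(1-\theta_{ij}).
    \end{equation}
  \end{enumerate}
  \rule{\linewidth}{1.5pt}
  \caption{Strongly private key agreement in one round for $n>2t$. The parameters are $0<\delta<1$, a prime power $q>n$, and a finite extension field $\mathbb{L}$ of $\mathbb{F}_q$ such that $\varepsilon=1/|\mathbb{L}|$ is at most $\delta/(3n^2q)$.}
  \label{prot:one}
\end{figure*}

\begin{prop}\label{prop:one}
  For $n>2t$, Protocol~\ref{prot:one} is strongly private and $\delta$-reliable. More precisely, for every adversary and every possible view $v$,
  \begin{equation*}
    \Pr[K_B=k'\mid K_A=k,V=v]=\frac{\delta}{q}+(1-\delta)\mathbf{1}[k'=k].
  \end{equation*}
\end{prop}
\begin{IEEEproof}
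  We first check that~\eqref{eq:oneRound} is a distribution. The weights $\omega(P)$ sum to $1$, and since $3n^2\varepsilon\leq 1$,
  \begin{equation*}
    \sum_P|\omega(P)|\leq\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^{n^2}\leq e^{3n^2\varepsilon}\leq 1+6n^2\varepsilon.
  \end{equation*}
  Hence, the negative weights sum to at least $-3n^2\varepsilon\geq-\delta/q$, as required.

  The view is a function of at most $t$ shares and of the $\alpha_{ij}$ and $\beta_{ij}$, so it is independent of $K_A$. Now condition on the view and on all shares. This fixes $K_A=k$ and every $\operatorname{dec}(P)$. Call $(i,j)$ \emph{forged} if $\tilde{s}_i\neq s_i$ and $j\notin S$. For forged pairs, the $\alpha_{ij}$ are still independent and uniform, since $\beta_{ij}$ masks $g_{ij}$. The check succeeds exactly when $\tilde{g}_{ij}-g_{ij}=\alpha_{ij}(\tilde{s}_i-s_i)$, which has probability $\varepsilon$. The corresponding $\theta_{ij}$ are therefore independent with mean zero.

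  All other $\theta_{ij}$ are fixed by the conditioning. Indeed, for $j\in S$, all values in the check are fixed, and for $j\notin S$ and $\tilde{s}_i=s_i$, the check succeeds exactly when the tag is unaltered. In particular, $\theta_{ij}=1$ when $i,j\notin S$.

  It follows that $\omega(P)$ has mean zero unless $P$ contains every pair of honest channels and no forged pair. Such a $P$ accepts all honest channels, of which there are at least $n-t>t$, and it accepts no altered share. Thus, $\operatorname{dec}(P)=k$. Since the means of the weights sum to $1$, taking the mean of~\eqref{eq:oneRound} proves the claim.
\end{IEEEproof}

The protocol does not use the public channel. As described, however, it takes time exponential in $n^2$, and its key rate is poor.

\section{Bounding the key rate}
In an undisturbed execution, the keys are independent given the transcript of all channels. As $K_A$ is also independent of the view of a passive adversary on $t$ channels, every private protocol satisfies the familiar bound
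\begin{equation}\label{eq:usual}
  I(K_A;K_B)\leq(n-t)B.
\end{equation}
We will show that strongly private protocols lose at least a further $tB/2$ bits. Definition~\ref{defi:security} allows the distribution of the keys to vary between adversaries, so we begin by showing that it does not vary for the attacks that we need.

\begin{prop}\label{prop:sameLaw}
  Consider a strongly private protocol, and let $p$ be the distribution of $(K_A,K_B)$ in an undisturbed execution. Let $|S|\leq t$, and assume that both $(x,\tau)$ and $(x',\tau)$ can occur on $S$ and the public channel in an undisturbed execution. Then $v=(x,x',\tau)$ satisfies
  \begin{equation*}
    W_S(v;k,k')=p(k,k')M_S(v)\quad\text{for all }k,k'.
  \end{equation*}
\end{prop}
\begin{IEEEproof}
  For $x=x'$, this is strong privacy against the passive adversary. Otherwise, let $\rho$ be the first round in which $x$ and $x'$ differ. Assume that Alice speaks in this round, the other case being symmetric. Consider the adversary that changes nothing unless the messages sent on $S$ in the first $\rho$ rounds are those of $x$. If they are, it makes the deliveries specified by $v$ from round $\rho$ onwards.

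  Both $v$ and $(x',x',\tau)$ are consistent with this adversary. The latter view is possible, and given this view, the keys have distribution $p$ by the first case. By strong privacy, the same holds given $v$, unless $M_S(v)=0$. In that case, both sides vanish.
\end{IEEEproof}

The idea is now to splice together two undisturbed executions that agree outside $S$. The adversary has some chance of producing this situation, so $p$ must give sufficient weight to the resulting pair of keys. If the key is long, there are too many such pairs. The second execution is a conditionally independent copy of the first, a device known from information inequalities~\cite{ZY}.

\begin{prop}\label{prop:converse}
  Let $n>2t$. In an undisturbed execution of a strongly private protocol with load $B$,
  \begin{equation*}
    I(K_A;K_B)\leq\left(n-\frac{3t}{2}\right)B.
  \end{equation*}
  If the protocol is $0$-reliable, then $\log|\mathcal{K}|\leq(n-2t)B$.
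\end{prop}
\begin{IEEEproof}
  Let $X$ and $Y$ be the transcripts on two disjoint sets of $t$ main channels. Let $Z$ be the transcript on the remaining main channels, so that $H(Z)\leq(n-2t)B$, and let $T$ be the public transcript. By symmetry, we may assume that
  \begin{equation}\label{eq:wlog}
    H(Y\mid X,Z,T)\leq H(X\mid Y,Z,T).
  \end{equation}
  Let $S$ be the channels carrying $X$, and write $U=(Y,Z,T)$. Given $U$, sample $(X',K')$ from the conditional distribution of $(X,K_B)$, independently of $(X,K_A,K_B)$.

  Proposition~\ref{prop:sameLaw} applies to $(X,X',T)$. Keeping a single term of the sum in~\eqref{eq:W}, we obtain with probability one that
  \begin{multline}\label{eq:splice}
    p(K_A,K')\,M_S(X,X',T)\\
    \geq a(X,U,K_A)\,b(X',U,K')>0.
  \end{multline}
  We apply $-\log$ to both sides and take expectations. As $(X',U,K')$ is distributed as $(X,U,K_B)$, the product of $a$ and $b$ yields $H(X,U,K_A,K_B)$. By Gibbs' inequality, the factor $p$ yields at least $H(K_A,K')$. Using~\eqref{eq:mass} as well, the factor $M_S$ yields at least $H(X,X',T)-tB$. Hence,
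  \begin{multline}\label{eq:gibbs}
    H(K_A,K')+H(X,X',T)\\
    \leq tB+H(X,U)+H(K_A,K_B\mid X,U).
  \end{multline}

  We now bound the terms of~\eqref{eq:gibbs}. First, $H(X'\mid X,T)\geq H(X'\mid X,U)=H(X\mid U)$, so~\eqref{eq:wlog} gives
  \begin{align*}
    H(X,U)&\leq H(X,T)+H(Z)+H(Y\mid X,Z,T)\\
          &\leq H(X,X',T)+(n-2t)B.
  \end{align*}
  Second, the keys are independent given $(X,U)$, and therefore
  \begin{equation*}
    H(K_A,K_B\mid X,U)\leq H(K_A\mid K_B)+H(K_B\mid K_A).
  \end{equation*}
  Third, $H(K_A,K')\geq H(K_A)+H(K'\mid K_A,U)$, where the last term equals $H(K_B\mid U)$. By strong privacy, $K_B$ is independent of $(Y,T)$, and so
  \begin{equation}\label{eq:residual}
    H(K_B\mid U)\geq H(K_B)-(n-2t)B.
  \end{equation}
  Inserting these bounds in~\eqref{eq:gibbs} and rearranging gives $2I(K_A;K_B)\leq tB+2(n-2t)B$, which is the first claim.

  If the protocol is $0$-reliable, then $p$ vanishes off the diagonal, and~\eqref{eq:splice} forces $K'=K_A$. Thus, $H(K_B\mid U)=H(K'\mid K_A,U)=0$, and the second claim follows from~\eqref{eq:residual}.
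\end{IEEEproof}

The second claim is the known bound for perfect PMT~\cite{SNR}. We include it to confirm that it holds in the presence of the public channel.

\section{A high-rate protocol}
We now construct protocols that beat the rate of perfect PMT, while using it as a subroutine for short messages. We need the following result~\cite{KS,SZ}. For fixed $n>2t$, there is a two-round protocol with load $\mathcal{O}(L)$ for sending an $L$-bit message such that the message always arrives unchanged, and the view of every adversary has the same distribution for all messages.\footnote{The cited protocols are stated for $n=2t+1$. Any further channels can be left unused.}

Alice sends many blocks of random symbols, and each block is checked using a hash function that the adversary never learns. If a check reveals tampering, Bob receives the original block via PMT. He can then compute the probability that the tampering would have gone unnoticed, as well as the effect that it would have had, and he subtracts this from his own noise. The exposed channels are ignored from then on, as in player elimination~\cite{HMP}, so at most $t$ blocks need to be resent.

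For the subtraction to be possible, unnoticed tampering must not make any single wrong key too likely. To ensure this, we compress each block using a product, much as in algebraic manipulation detection codes~\cite{CDFPW}. Let $\mathbb{E}$ be a field with $Q$ elements. For $f\colon\mathbb{E}^d\rightarrow\mathbb{E}$ and $D\in\mathbb{E}^d$, we write
\begin{equation*}
  R_D(k'\mid k)=\Pr[f(z+D)=k'\mid f(z)=k],
\end{equation*}
where $z$ is uniform on $\mathbb{E}^d$.

\begin{prop}\label{prop:spread}
  Define $f\colon\mathbb{E}^2\rightarrow\mathbb{E}$ by $f(z_1,z_2)=z_1z_2$ for $z_2\neq 0$ and $f(z_1,0)=z_1$. Then $f(z)$ is uniform, and $R_D(k'\mid k)\leq 4/Q$ for all $D$ and all $k'\neq k$.
\end{prop}
\begin{IEEEproof}
  For each $z_2$, exactly one $z_1$ gives $f(z)=k$. Hence, $f(z)$ is uniform, and so is $z_2$ given $f(z)=k$. If $z_2\notin\{0,-D_2\}$, the condition $f(z+D)=k'$ reads $(k/z_2+D_1)(z_2+D_2)=k'$, or equivalently,
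  \begin{equation*}
    D_1z_2^2+(k-k'+D_1D_2)z_2+kD_2=0.
  \end{equation*}
  This polynomial is non-zero, as either $D_1\neq 0$ or its linear coefficient is $k-k'$. Together with the two excluded values, this leaves at most four choices of $z_2$.
\end{IEEEproof}

We let $\mathbb{E}$ be the extension of $\mathbb{F}_q$ of degree $n-t$, where $q\geq n$. Using the columns of a Vandermonde matrix, we choose $c_1,\ldots,c_n\in\mathbb{E}$ such that any $n-t$ of them form a basis over $\mathbb{F}_q$. The protocol is described in Figure~\ref{prot:blocks}.

\begin{figure*}[bt]
  \small
  \rule{\linewidth}{1.5pt}
  \begin{center}
    \textbf{Protocol~\ref{prot:blocks}}
  \end{center}
  \begin{enumerate}
    \item For each channel $i$ and each block $j\in\{1,\ldots,N\}$, Alice samples a uniform $x_{ij}\in\mathbb{F}_q^d$ and sends it on channel $i$. Bob receives $\tilde{x}_{ij}$.
    \item Alice samples $h_1,\ldots,h_N\in\mathcal{H}$ independently and uniformly. Using PMT, she sends all $h_j$ and all $h_j(x_{ij})$.
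    \item Bob sets $\mathcal{G}_1=\{1,\ldots,n\}$ and $\mathcal{G}_{j+1}=\{i\in\mathcal{G}_j\mid h_j(\tilde{x}_{ij})=h_j(x_{ij})\}$. Block $j$ is \emph{flagged} if $\mathcal{G}_{j+1}\neq\mathcal{G}_j$. Using PMT, he sends for each channel the index of the block in which it was removed, or zero if it was never removed.
    \item Using PMT, Alice sends $(x_{1j},\ldots,x_{nj})$ for every flagged $j$, always padded to the length of $t$ blocks. She outputs $(k_1,\ldots,k_N)$, where $k_j=f(z_j)$ and $z_j=\sum_{i\in\mathcal{G}_j}c_ix_{ij}\in\mathbb{E}^d$.
    \item Bob computes $\tilde{z}_j=\sum_{i\in\mathcal{G}_j}c_i\tilde{x}_{ij}$ and outputs $(k_1',\ldots,k_N')$, using fresh randomness for each block. If $j$ is not flagged, then $k_j'$ is uniform with probability $\eta$, and it is $f(\tilde{z}_j)$ otherwise. If $j$ is flagged, he computes $k_j$, the difference $D_j=\tilde{z}_j-z_j$, and $\pi_j=\Pr_{h\in\mathcal{H}}[h(\tilde{x}_{ij})=h(x_{ij})\text{ for all }i\in\mathcal{G}_j]$. He then samples $k_j'$ according to
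    \begin{equation}\label{eq:compensate}
      \Lambda_j(k')=\frac{\eta}{Q}+(1-\eta)\,\frac{\mathbf{1}[k'=k_j]-\pi_jR_{D_j}(k'\mid k_j)}{1-\pi_j}.
    \end{equation}
  \end{enumerate}
  \rule{\linewidth}{1.5pt}
  \caption{High-rate key agreement for $n>2t$ with key space $\mathbb{E}^N$. The parameters are $N$, $0<\eta<1$, a map $f\colon\mathbb{E}^d\rightarrow\mathbb{E}$, and a family $\mathcal{H}$ of hash functions on $\mathbb{F}_q^d$ under which any two distinct inputs collide with probability at most $\eta/4$. Each PMT message has a fixed length.}
  \label{prot:blocks}
\end{figure*}

\begin{prop}\label{prop:strong}
  Let $n>2t$ and $d=2$, and let $f$ be as in Proposition~\ref{prop:spread}. Then Protocol~\ref{prot:blocks} is strongly private and $N\eta$-reliable. Moreover, the distribution of $(K_A,K_B)$ is the same for all adversaries.
\end{prop}
\begin{IEEEproof}
  Honest channels are never removed, so at most $t$ blocks are flagged. In a flagged block, some channel in $\mathcal{G}_j$ has been altered, and hence $\pi_j\leq\eta/4$. The values in~\eqref{eq:compensate} sum to $1$, and $\Lambda_j(k_j)\geq 0$. For $k'\neq k_j$, Proposition~\ref{prop:spread} gives
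  \begin{equation*}
    \Lambda_j(k')\geq\frac{\eta}{Q}-\frac{1-\eta}{1-\pi_j}\cdot\frac{4\pi_j}{Q}\geq 0.
  \end{equation*}
  Thus, the protocol is well-defined.

  Fix an adversary and a possible view. Each call to PMT uses fresh randomness, so given the earlier view, the view of that call is independent of all the $x_{ij}$ and $h_j$. Given the complete view, the $x_{ij}$ with $i\notin S$ and the $h_j$ are therefore still independent and uniform, whereas $x_{ij}$ and $\tilde{x}_{ij}$ are fixed for $i\in S$.

  Consider block $j$, and condition further on the symbols, hash functions, and outputs of all earlier blocks. This fixes $\mathcal{G}_j$. It also fixes $D_j$ and $\pi_j$, which we define by the same formulas whether or not the block is flagged. As $\mathcal{G}_j$ contains at least $n-t$ honest channels, $z_j$ is uniform on $\mathbb{E}^d$, and so $k_j$ is uniform. Whether the block is flagged depends only on $h_j$. It is thus unflagged with probability $\pi_j$, independently of $z_j$.

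  If $\pi_j<1$, the probability that $k_j'=k'$ given $k_j$ is therefore
  \begin{multline}\label{eq:cancel}
    \pi_j\left(\frac{\eta}{Q}+(1-\eta)R_{D_j}(k'\mid k_j)\right)+(1-\pi_j)\Lambda_j(k')\\
    =\frac{\eta}{Q}+(1-\eta)\mathbf{1}[k'=k_j].
  \end{multline}
  If $\pi_j=1$, no channel in $\mathcal{G}_j$ has been altered in this block. Then $D_j=0$, and the probability is again the right-hand side of~\eqref{eq:cancel}.

  Hence, given any view of any adversary, the pairs $(k_j,k_j')$ are independent and have one and the same distribution. Each pair disagrees with probability at most $\eta$, and the union bound completes the proof.
\end{IEEEproof}

The compression by $f$ halves the key. If we only wish to hide whether the keys agree, Bob has just one probability to correct in each block, and the compression can be left out.

\begin{prop}\label{prop:conceal}
  Let $n>2t$ and $d=1$, and let $f$ be the identity. Modify Protocol~\ref{prot:blocks} such that, in a flagged block, Bob outputs $k_j$ with probability $\Lambda_j(k_j)$ and $k_j+1$ otherwise. The resulting protocol is concealing and $N\eta$-reliable, and $K_A$ is independent of $(V,K_B-K_A)$.
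\end{prop}
\begin{IEEEproof}
  The protocol is well-defined since, in a flagged block,
  \begin{equation*}
    0\leq\Lambda_j(k_j)\leq\frac{\eta}{2}+\frac{1-\eta}{1-\eta/4}\leq 1.
  \end{equation*}
  The derivation of~\eqref{eq:cancel} remains valid for $k'=k_j$. Thus, given any view, the keys agree with probability $(1-\eta+\eta/Q)^N\geq 1-N\eta$.

  For the remaining claims, condition on the view and on all $h_j$. This fixes the flags and all $\mathcal{G}_j$, $D_j$, and $\pi_j$, while $K_A=(z_1,\ldots,z_N)$ is uniform. In an unflagged block, $k_j'-k_j$ is either uniform or $D_j$. In a flagged block, it is $0$ or $1$, and $R_{D_j}(k_j\mid k_j)=\mathbf{1}[D_j=0]$. In both cases, its distribution does not depend on $K_A$.
\end{IEEEproof}

Both versions use at most seven rounds, and neither uses the public channel.

\subsection{A specific instantiation}
Fix $n$, $t$, and $0<\delta<1$. For a large integer $m$, set $q=2^m$, $N=m$, and $\eta=\delta/m$, and let $\lambda=\lceil\log(8m^2/\delta)\rceil$. To hash an element of $\mathbb{F}_q^d$, we cut it into pieces of $\lambda$ bits, regard these as the coefficients of a polynomial over $\mathbb{F}_{2^\lambda}$, and evaluate at a random point. The degree is less than $2m$, so distinct inputs collide with probability at most $2m/2^\lambda\leq\eta/4$.

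The three PMT messages have total length
\begin{equation*}
  m(n+1)\lambda+n\lceil\log(m+1)\rceil+tndm,
\end{equation*}
and the load is therefore $dm^2+\mathcal{O}(m\log(m/\delta))$. The key has $(n-t)m^2$ bits, so the key rate tends to $(n-t)/d$ as $m\rightarrow\infty$.

For comparison, we recall how error detection approaches the rate $n-2t$ with $\delta=0$. Take $q\geq 2n$, and process $N>t$ blocks in turn. In each, Alice samples a polynomial of degree less than $n-t$ and sends one evaluation on each channel that has not been removed. The honest channels determine the polynomial, so Bob notices any alteration. If there is one, he publishes what he received, Alice publicly removes the altered channels, and the block is discarded. Otherwise, the values at $n-2t$ further points are shared, uniform, and independent of the view. At most $t$ blocks are discarded, so the first $N-t$ remaining blocks give key rate $(n-2t)(1-t/N)$ when $q$ is a power of two.

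We can now collect our results.
\begin{prop}\label{prop:capacity}
  If $n\leq 2t$, then $C_{\mathsf{c}}=C_{\mathsf{s}}=C_0=0$. If $n>2t$, then $C_{\mathsf{c}}=n-t$, $C_0=n-2t$, and
  \begin{equation*}
    \max\left\{n-2t,\frac{n-t}{2}\right\}\leq C_{\mathsf{s}}\leq n-\frac{3t}{2}.
  \end{equation*}
\end{prop}
\begin{IEEEproof}
  The first claim follows from Proposition~\ref{prop:impossible}. The lower bounds follow from Propositions~\ref{prop:strong} and~\ref{prop:conceal} with the parameters above, and from the $0$-reliable protocol. For the upper bounds, let $\delta\leq 1/2$, and let $H_2$ be the binary entropy function. Since $\log|\mathcal{K}|\geq 1$, Fano's inequality gives
  \begin{equation*}
    I(K_A;K_B)\geq(1-\delta-H_2(\delta))\log|\mathcal{K}|.
  \end{equation*}
  Combining this with~\eqref{eq:usual} and Proposition~\ref{prop:converse} and letting $\delta\rightarrow 0$ completes the proof.
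\end{IEEEproof}

For $n=2t+1$, this reads $C_{\mathsf{c}}=t+1$, $C_0=1$, and
\begin{equation*}
  \frac{t+1}{2}\leq C_{\mathsf{s}}\leq\frac{t+2}{2}.
\end{equation*}
Charging the load to all $n$ channels, the cost per key bit thus tends to $2$ for concealing protocols and to $4$ for strongly private protocols as $t$ grows. For protocols that never fail, it is $n$.

\section{Conclusion and open problems}
We showed that the failures of a reliable PRA-protocol can be hidden perfectly if and only if a majority of the channels is honest. In a QKD network with a single honest path among several, which is the setting of~\cite{CP}, the stronger privacy notion is therefore unattainable. With an honest majority, hiding whether the keys differ costs no rate asymptotically. Hiding the pair of keys always does, but for $2t<n<3t$ it is provably cheaper than avoiding failure.

We have not determined $C_{\mathsf{s}}$ exactly. Our bounds differ by at most $(n-2t)/2$ and by a factor of at most $3/2$, and we do not know if $C_{\mathsf{s}}>C_0$ when $n\geq 3t$. Since Protocol~\ref{prot:blocks} leaves the public channel unused, it is natural to ask whether public discussion can narrow the gap.

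Another question concerns the number of rounds. Protocol~\ref{prot:one} shows that one round suffices for strong privacy, but our high rates use up to seven. The optimal rates in one and two rounds remain open.

Finally, both of our constructions turn a small statistical error into noise that is independent of the adversary. It would be interesting to know if the same can be done for verifiable secret sharing and multiparty computation, where statistical security also tolerates more corruptions than perfect security~\cite{RB}.

\end{document}
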